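\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\id}{\,\mathrm d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Exact multiscale reduction of accelerated gradient methods\\ to mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient flows with a quadratic distance-generating function are known to have an attracting slow manifold when the damping is large. To leading order, the motion on this manifold is gradient descent. We prove an exact reduction for every strongly convex distance-generating function: the motion on the slow manifold is mirror descent for the \emph{original} objective, in a modified geometry. The reduction is global and holds for all dampings $\mu\geq 2\sqrt{\eta L}$, where $\eta$ is the weight of the gradient and $L$ is the smoothness constant of the objective, measured in any norm for which the distance-generating function is $1$-strongly convex. We show that this threshold is optimal and that, in the best norm, it means precisely that the Jacobian of the flow has real spectrum everywhere. We also replace the known asymptotic series for the manifold, which can diverge, by an expansion that converges down to the threshold and obeys sharp bounds. Time-dependent coefficients and three examples are treated as well.
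\end{abstract}

\section{Introduction}
Suppose that a convex function $f$ is to be minimized over a closed convex set $\cX\subseteq\R^n$. The simplest continuous-time method is the gradient flow $\dot x=-\nabla f(x)$. Its non-Euclidean counterpart is the mirror flow~\cite{NY},
\begin{equation}\label{eq:mirror}
\frac{\mathrm d}{\mathrm dt}\nabla h(x)=-\nabla f(x),
\end{equation}
whose geometry is set by a convex distance-generating function $h$.

The accelerated methods of Polyak~\cite{Polyak} and Nesterov~\cite{Nesterov} lead instead to equations of second order. For Nesterov's method, Su et al.~\cite{SBC} obtained $\ddot x+(\rho/t)\dot x+\nabla f(x)=0$. Krichene et al.~\cite{KBB} and Wibisono et al.~\cite{WWJ} carried this over to a general $h$. The accelerated gradient flow of~\cite{WWJ} is
\begin{equation}\label{eq:EL}
\ddot x+(e^{\alpha_t}-\dot\alpha_t)\dot x+e^{2\alpha_t+\beta_t}\big[\nabla^2h(x+e^{-\alpha_t}\dot x)\big]^{-1}\nabla f(x)=0 .
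\end{equation}
When $h=\frac12|x|^2$ and the coefficients $\mu=e^{\alpha_t}-\dot\alpha_t$ and $\eta=e^{2\alpha_t+\beta_t}$ are constant, it becomes
\begin{equation}\label{eq:HB}
\ddot x+\mu\dot x+\eta\nabla f(x)=0 .
\end{equation}

Farazmand~\cite{F} connected the second-order and first-order flows through Fenichel's theory~\cite{Fen}. His main theorem \cite[Theorem~1]{F} concerns \eqref{eq:HB} with $\cX$ compact and $f\in C^{r+1}(\cX)$. It states that, for $\mu$ larger than some $\mu_0$, there is an exponentially attracting invariant graph over $x$, on which
\begin{equation}\label{eq:Fseries}
\dot x=\sum_{k=0}^r\epsilon^{2k+1}g_{2k+1}(x)+\cO(\epsilon^{2r+3}),\qquad
g_1=-\eta\nabla f,\quad g_{2k+1}=-\!\!\sum_{i+j=k-1}\!\!\nabla g_{2i+1}\,g_{2j+1},
\end{equation}
with $\epsilon=1/\mu$. The result is extended there to quadratic $h$ and to the Nesterov flow. The size of $\mu_0$ is left open \cite[Remark~5]{F}, and non-quadratic $h$ is not covered. For such $h$, the mirror flow appears in~\cite{WWJ} as a formal massless limit of \eqref{eq:EL}.

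Quantitative existence results come from general invariant manifold theory. Damped second-order equations in Hilbert space were studied by Mora~\cite{Mora} and, under optimal spectral gap conditions, by Chepyzhov et al.~\cite{CKZ}. Nipp and Stoffer~\cite{NS} give gap conditions for ordinary differential equations in general norms. For an $L$-Lipschitz gradient, conditions of this kind amount to the strict inequality $\mu>2\sqrt{\eta L}$. We therefore claim no novelty for the mere existence, in that range, of an attracting Lipschitz manifold with asymptotic phase.

The structure of the reduced dynamics has been studied mostly in Euclidean space. Each $g_k$ in \eqref{eq:Fseries} is a gradient \cite[Lemma~1]{F}. Kovachki and Stuart~\cite{KS} constructed an invariant manifold for discrete momentum methods with small steps. Cattaneo and Shigida~\cite{CS} proved that, on this manifold, the heavy ball method is exactly gradient descent for a modified loss. On compact configuration spaces, invariant graphs of damped Hamiltonian systems are tied to the discounted Hamilton--Jacobi equation~\cite{MS}. Arnaud et al.~\cite{ASZ} recently showed that a damped Tonelli system on the torus without conjugate points has a Lipschitz Lagrangian graph as its attractor. This covers \eqref{eq:HB} for smooth \emph{periodic} $f$ and $\mu\geq2\sqrt{\eta L}$.

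Here we treat \eqref{eq:EL} for an arbitrary strongly convex $h$, which may be nonsmooth and may encode constraints. We use neither compactness nor a small parameter. For every $\mu\geq2\sqrt{\eta L}$, including the endpoint where the spectral gap closes, we obtain a globally attracting slow manifold. To our knowledge, the following conclusions about it are new.
\begin{enumerate}[(a)]
\item It is a graph over $x$, and the flow on it is exactly the mirror flow \eqref{eq:mirror} of the same $f$, with rescaled time and a new strongly convex function $h_\epsilon$ in place of $h$ (Theorem~\ref{thm:main}).
\item It is the sum of an expansion that converges for all these dampings, needs no higher derivatives of $f$, and has sharp term-by-term bounds (Theorems~\ref{thm:main} and~\ref{thm:eucl}).
\item For each smooth pair $(f,h)$, the reduction holds for all shifts and tilts of $f$ if and only if the Jacobian of the flow has real spectrum at every point (Theorem~\ref{thm:iff}).
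\item The series \eqref{eq:Fseries} extends to non-quadratic $h$, with a remainder of optimal order (Theorem~\ref{thm:series}). This also corrects the regularity required in \eqref{eq:Fseries}.
\end{enumerate}

Section~\ref{sec:aut} deals with constant coefficients and contains the main theorem. Section~\ref{sec:nonaut} allows arbitrary $\alpha_t$ and $\beta_t$. Three examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. The more technical proofs are in the appendices.

\section{Exact reduction -- Autonomous case}\label{sec:aut}
\subsection{General Bregman case}
Let $\|\cdot\|$ be a norm on $\R^n$ and $\|\cdot\|_*$ its dual. The Euclidean norm is written $|\cdot|$. Our standing assumption is the following.
\begin{enumerate}
\item[(A)] The set $\cX$ is closed and convex with nonempty interior. The function $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and $1$-strongly convex with respect to $\|\cdot\|$, and $\dom h\subseteq\cX$. The function $f\in C^1(\cX)$ satisfies $\|\nabla f(x)-\nabla f(y)\|_*\leq L\|x-y\|$ with $L>0$.
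\end{enumerate}
We use two standard facts \cite[Chapter~5]{Beck}. First, a proper lower semicontinuous convex function is $m$-strongly convex if and only if its Legendre conjugate is finite and has a $1/m$-Lipschitz gradient, from $\|\cdot\|_*$ to $\|\cdot\|$. In particular, the conjugate $h^*$ has a $1$-Lipschitz gradient $\nabla h^*:\R^n\to\cX$. Second, if $z=\nabla h^*(p)$ and $x,\tilde x\in\cX$, then
\begin{equation}\label{eq:basic}
\begin{aligned}
h(\tilde z)&\geq h(z)+\ip{p}{\tilde z-z}+\tfrac12\|\tilde z-z\|^2,\\
f(\tilde x)&\leq f(x)+\ip{\nabla f(x)}{\tilde x-x}+\tfrac L2\|\tilde x-x\|^2 .
\end{aligned}
\end{equation}

As in~\cite{KBB,WWJ}, we write the accelerated gradient flow in the first-order form
\begin{equation}\label{eq:sysT}
\dot x=e^{\alpha_t}\big(\nabla h^*(p)-x\big),\qquad \dot p=-e^{\alpha_t+\beta_t}\nabla f(x).
\end{equation}
This is equivalent to \eqref{eq:EL} wherever $h$ is $C^2$ near $z=\nabla h^*(p)=x+e^{-\alpha_t}\dot x$, and it makes sense under (A) alone. The vector field is Lipschitz, and $x(t)$ is an average of its initial value and of past values of $z$. Solutions therefore exist in $\cX\times\R^n$ for all forward times.

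In this section $e^{\alpha_t}=\mu$ and $e^{2\alpha_t+\beta_t}=\eta$ are constant. With $\epsilon=1/\mu$, the system reads
\begin{equation}\label{eq:sys}
\dot x=\mu\big(\nabla h^*(p)-x\big),\qquad \dot p=-\epsilon\eta\nabla f(x).
\end{equation}
For $h=\frac12|x|^2$ this is \eqref{eq:HB}. When $\mu\geq2\sqrt{\eta L}$, we put
\[
\delta=\epsilon^2\eta,\qquad \theta=\delta L,\qquad \lambda_\pm=\tfrac12\big(\mu\pm\sqrt{\mu^2-4\eta L}\big),\qquad m=\lambda_+/\mu,\qquad \nu=\lambda_-/\mu .
\]
Thus $\theta\leq\frac14$, $m\geq\frac12$, $m+\nu=1$ and $m\nu=\theta$. The Catalan numbers $c_k=\frac1{k+1}\binom{2k}{k}$ satisfy $\sum_{k\geq0}c_k\theta^k=1/m$ for $0<\theta\leq\frac14$. Our main result is the following.

\begin{thm}\label{thm:main}
Assume (A), and let $\mu\geq\mu_0:=2\sqrt{\eta L}$. There is a proper, lower semicontinuous, $m$-strongly convex function $h_\epsilon$ such that the map $X=\nabla h_\epsilon^*:\R^n\to\cX$ and the $n$-dimensional Lipschitz manifold
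\[
\cM_\epsilon=\{(x,p):x=X(p)\}
\]
have the following properties.
\begin{enumerate}[(i)]
\item $\cM_\epsilon$ is invariant under \eqref{eq:sys}. It consists precisely of the points whose solution exists for all $t\leq0$ and satisfies $x(t)=\cO(e^{\mu|t|/2})$ as $t\to-\infty$. Every solution of \eqref{eq:sys} obeys
\begin{equation}\label{eq:attr}
\|x(t)-X(p(t))\|\leq e^{-\lambda_+t}\,\|x(0)-X(p(0))\|,\qquad t\geq0 .
\end{equation}
If $\mu>\mu_0$, every solution is $\cO(e^{-\lambda_+t})$-close to a solution on $\cM_\epsilon$.

\item In the coordinates $(x,\dot x)$, the manifold is a graph $\dot x=v_\epsilon(x)$, where $v_\epsilon$ is defined at least on $\intr\dom h$ and is continuous there. The flow on $\cM_\epsilon$ is the mirror flow
\begin{equation}\label{eq:reduced}
\dot p=-\epsilon\eta\nabla f(x),\qquad x=\nabla h_\epsilon^*(p).
\end{equation}
The function $h_\epsilon$ satisfies
\begin{equation}\label{eq:HJ}
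h_\epsilon^*=h^*+\delta\,f\circ\nabla h_\epsilon^* .
\end{equation}
For $\mu>\mu_0$ and $x\in\intr\dom h$, it is given by
\begin{equation}\label{eq:var}
h_\epsilon(x)=\min\left\{\int_0^1\Big[h(z(\tau))-\delta f\Big(\frac1\tau\int_0^\tau z\Big)\Big]\id\tau:\ z\in L^2((0,1);\cX),\ \int_0^1z=x\right\}.
\end{equation}

\item Given $p\in\R^n$, define curves on $[0,\infty)$ by
\begin{equation}\label{eq:picard}
y_0(s)=\nabla h^*(p),\qquad y_{k+1}(s)=\int_s^\infty e^{s-\sigma}\,\nabla h^*\Big(p+\delta\int_0^\sigma\nabla f(y_k)\Big)\id\sigma,
\end{equation}
and let $G_k(p,\epsilon)=\epsilon^{-2k-2}\big(y_k(0)-y_{k+1}(0)\big)$. Then on $\cM_\epsilon$
\begin{equation}\label{eq:conv}
\dot x=\sum_{k=0}^\infty\epsilon^{2k+1}G_k(p,\epsilon),\qquad
\|G_k(p,\epsilon)\|\leq c_{k+1}\,\eta\,(\eta L)^k\,\|\nabla f(\nabla h^*(p))\|_* .
\end{equation}
The series converges absolutely, and locally uniformly in $p$, for every $\mu\geq\mu_0$.
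\end{enumerate}
\end{thm}

Some comments on the statement precede its proof.

\begin{rem}
Where $h_\epsilon$ is differentiable, \eqref{eq:reduced} says that $\frac{\mathrm d}{\mathrm dt}\nabla h_\epsilon(x)=-\epsilon\eta\nabla f(x)$. On the slow manifold, therefore, inertia changes the geometry and leaves the objective untouched. In the Euclidean case, a preconditioned form of the reduced equation was noticed to third order in \cite[Remark~6]{F}. Convexity of $f$ is not needed for Theorem~\ref{thm:main}.
\end{rem}

\begin{rem}
Hardy's inequality \cite[Theorem~327]{HLP} states that $\int_0^1(\frac1\tau\int_0^\tau\zeta)^2\id\tau\leq4\int_0^1\zeta^2\id\tau$. It shows that the functional in \eqref{eq:var} is convex when $4\delta L\leq1$, which is the condition $\mu\geq\mu_0$. This explains why the threshold takes the same form in every norm and every dimension.
\end{rem}

\begin{rem}
All constants in the theorem are attained. For $n=1$, $h=\frac12x^2$ and $f=\frac L2x^2$, one finds $h_\epsilon=\frac m2x^2$, and equality holds in \eqref{eq:attr} and in the bound \eqref{eq:conv} for every $k$.
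\end{rem}

\begin{rem}
In the setting of \cite[Theorem~1]{F}, the gradient is automatically Lipschitz when $r\geq1$. For $r=0$ some such hypothesis must be added. Indeed, take $f=|x|^{3/2}$ in \eqref{eq:HB}. A nonzero solution tends to the equilibrium but never reaches it, because $\mathcal E=\frac12\dot x^2+\eta f$ satisfies $\dot{\mathcal E}\geq-2\mu\mathcal E$. Since $f'(x)/x\to\infty$ as $x\to0$, Sturm's comparison theorem shows that the solution crosses $x=0$ infinitely often, in both directions. Hence there is no invariant graph for any $\mu$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: construction.} We use the Lyapunov--Perron integral equation. Its usual contraction estimate fails at $\mu=\mu_0$, so we work with an exact majorant instead. In the backward fast time $s=-\mu t$, with primes denoting $s$-derivatives, \eqref{eq:sys} becomes
\begin{equation}\label{eq:back}
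x'=x-z,\qquad p'=\delta\nabla f(x),\qquad z=\nabla h^*(p).
\end{equation}
Let $\mathcal C$ be the set of continuous curves $x:[0,\infty)\to\cX$ with $x=\cO(e^{s/2})$. Call a solution of \eqref{eq:back} \emph{slow} if $x\in\mathcal C$. Define
\[
(Ez)(s)=\int_s^\infty e^{s-\sigma}z(\sigma)\id\sigma,\qquad
K\phi=E\Big[\int_0^{\,\cdot}\phi\Big],\qquad
\mathcal P_qx=E\Big[\nabla h^*\Big(q+\delta\int_0^{\,\cdot}\nabla f(x)\Big)\Big].
\]
Since $E$ is an average, $\mathcal P_q$ maps $\mathcal C$ into itself. The first equation in \eqref{eq:back} reads $(e^{-s}x)'=-e^{-s}z$, so the slow solutions with $p(0)=q$ are exactly the fixed points of $\mathcal P_q$ in $\mathcal C$. By (A), we have pointwise in $s$
\begin{equation}\label{eq:P}
\|\mathcal P_qx-\mathcal P_{\tilde q}\tilde x\|\leq\|q-\tilde q\|_*+\theta K\|x-\tilde x\| .
\end{equation}

The operator $K$ sends nonnegative functions to nonnegative nondecreasing ones. From $Ke^{\nu s}=(e^{\nu s}/m-1)/\nu$ we see that $\phi_\theta=e^{\nu s}/m$ solves $\phi_\theta=1+\theta K\phi_\theta$. Iterating gives
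\begin{equation}\label{eq:major}
\phi_\theta=\sum_{k<N}\theta^kK^k1+\theta^NK^N\phi_\theta,\qquad\text{and hence}\qquad \sum_{k\geq0}\theta^kK^k1\leq\phi_\theta .
\end{equation}
For $\theta<\frac14$ the last term of the identity tends to zero, because $\phi_\theta\leq2e^{s/2}$ and $Ke^{s/2}\leq4e^{s/2}$. Comparing power series at $s=0$ yields $(K^k1)(0)=c_k$.

Let $y_k$ be the curves \eqref{eq:picard} with $p=q$, so that $y_{k+1}=\mathcal P_qy_k$. Put $B=\|\nabla f(y_0)\|_*/L$. Then $\|y_1-y_0\|\leq B\theta K1$, and \eqref{eq:P} gives
\begin{equation}\label{eq:incr}
\|y_k-y_{k-1}\|\leq B\,\theta^kK^k1,\qquad k\geq1 .
\end{equation}
By \eqref{eq:major} with $\theta=\frac14$, the curves $y_k$ converge to a limit $x$. The convergence is uniform for bounded $s$, bounded $q$ and $0<\delta\leq1/(4L)$. By dominated convergence, $x$ is a fixed point of $\mathcal P_q$ and is jointly continuous in $(s,q,\delta)$. Moreover,
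\begin{equation}\label{eq:growth}
\|x(s)-\nabla h^*(q)\|\leq B\,(\phi_\theta(s)-1),
\end{equation}
so $x$, $p$ and $z$ are $\cO(e^{\nu s})$. Define $X(q)=x(0)$. For two points $q$ and $\tilde q$, induction in \eqref{eq:P} gives $\|y_k-\tilde y_k\|\leq\|q-\tilde q\|_*\,\phi_\theta$. Hence $X$ is $1/m$-Lipschitz.

There is no other slow solution with $p(0)=q$. The distance $\xi=\|x-\tilde x\|$ between two of them satisfies $\xi\leq\frac14K\xi$ and $\xi\leq C\phi_{1/4}$ for some $C$. By \eqref{eq:major},
\[
\xi(0)\leq C\,4^{-N}(K^N\phi_{1/4})(0)=C\Big(2-\sum_{k<N}c_k4^{-k}\Big)\longrightarrow0 .
\]
The two solutions thus have the same initial point and coincide. It follows that the graph $\cM_\epsilon$ of $X$ is the set of initial points of slow solutions. It is invariant because time shifts preserve slowness. Finally, $\dot x=\mu(y_0(0)-X(p))$ on $\cM_\epsilon$, so (iii) follows from \eqref{eq:incr} at $s=0$.

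\emph{Step 2: attraction.} For any solution of \eqref{eq:sys}, let $w(t)=\|x(t)-X(p(t))\|$. Fix $t$, and let $(\bar x,\bar p)$ be the solution on $\cM_\epsilon$ with $\bar p(t)=p(t)$. As $\tau\downarrow0$,
\[
\|(x-\bar x)(t+\tau)\|=(1-\mu\tau)w(t)+o(\tau),\qquad
\|(p-\bar p)(t+\tau)\|_*\leq\epsilon\eta L\tau\,w(t)+o(\tau).
\]
We have $\bar x=X(\bar p)$ and $\epsilon\eta L/m=\lambda_-$. The upper right Dini derivative of $w$ is therefore at most $(-\mu+\lambda_-)w=-\lambda_+w$. This proves \eqref{eq:attr}.

The field $V=-\epsilon\eta\nabla f\circ X$ is $\lambda_-$-Lipschitz in $\|\cdot\|_*$, so its flow $\Phi_t$ is $e^{\lambda_-|t|}$-Lipschitz. Also $\|\dot p-V(p)\|_*\leq\epsilon\eta Lw$. The curve $q(t)=\Phi_{-t}(p(t))$ thus has speed at most $\epsilon\eta Lw(0)e^{(\lambda_--\lambda_+)t}$. If $\mu>\mu_0$, it converges to a point $q_\infty$, and
\[
\|p(t)-\Phi_t(q_\infty)\|_*\leq e^{\lambda_-t}\|q(t)-q_\infty\|_*\leq\frac{\epsilon\eta L\,w(0)}{\lambda_+-\lambda_-}\,e^{-\lambda_+t}.
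\]
Together with \eqref{eq:attr} and the Lipschitz bound on $X$, this completes (i).

\emph{Step 3: slow solutions minimize an action.} Let $\mu>\mu_0$, so that $\nu<\frac12$. Let $\mathcal Z$ be the set of measurable $\tilde z:[0,\infty)\to\cX$ with $\int e^{-s}\|\tilde z\|^2\id s<\infty$. For $\tilde z\in\mathcal Z$, the curve $\tilde x=E\tilde z$ is $o(e^{s/2})$ by Jensen's inequality. It belongs to $\mathcal Z$ by Hardy's inequality with $\tau=e^{-s}$. As $f$ grows at most quadratically and $h$ is bounded below,
\[
J(\tilde z)=\int_0^\infty e^{-s}\big[h(\tilde z)-\delta f(\tilde x)\big]\id s
\]
is well defined in $(-\infty,\infty]$.

Let $(x,p,z)$ be the slow solution with $p(0)=q$. Then $z\in\mathcal Z$. The function $W=h^*(p)+\delta f(x)-\ip px$ is $\cO(e^{2\nu s})$. By \eqref{eq:back} it satisfies $W'=\ip p{z-x}$, and so $W-W'=\delta f(x)-h(z)$. Hence
\begin{equation}\label{eq:Jvalue}
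J(z)=-W(0)=\ip q{X(q)}-h^*(q)-\delta f(X(q)).
\end{equation}

Now take any $\tilde z\in\mathcal Z$, and put $\xi=\|\tilde x-x\|$ and $\zeta=\|\tilde z-z\|$. Almost everywhere,
\[
\big(e^{-s}\ip p{\tilde x-x}\big)'=-e^{-s}\big[\ip p{\tilde z-z}-\delta\ip{\nabla f(x)}{\tilde x-x}\big].
\]
Integrating this identity and using \eqref{eq:basic}, we find
\[
J(\tilde z)-J(z)-\ip q{\tilde x(0)-x(0)}\geq\frac12\int_0^\infty e^{-s}(\zeta^2-\theta\xi^2)\id s .
\]
We complete the square, as in Legendre's treatment of the second variation. From $(e^{-s}\xi)'\geq-e^{-s}\zeta$ we get $(e^{-s}\xi^2)'\geq e^{-s}(\xi^2-2\xi\zeta)$, and therefore $\int_0^\infty e^{-s}(2\xi\zeta-\xi^2)\id s\geq\xi(0)^2$. Since $\theta=m-m^2$, we also have $\zeta^2-\theta\xi^2=(\zeta-m\xi)^2+m(2\xi\zeta-\xi^2)$. Consequently,
\begin{equation}\label{eq:key}
J(\tilde z)-J(z)-\ip q{\tilde x(0)-x(0)}\geq\frac m2\,\xi(0)^2+\frac12\int_0^\infty e^{-s}(\zeta-m\xi)^2\id s .
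\end{equation}

Consider the convex function
\[
\Psi(q)=\sup_{\tilde z\in\mathcal Z}\big[\ip q{(E\tilde z)(0)}-J(\tilde z)\big].
\]
By \eqref{eq:key}, the slow solution attains the supremum. Hence
\[
\ip{X(q)}{\tilde q-q}\leq\Psi(\tilde q)-\Psi(q)\leq\ip{X(\tilde q)}{\tilde q-q},
\]
which shows that $\nabla\Psi=X$. From \eqref{eq:Jvalue}, and by testing with constant curves, we obtain
\begin{equation}\label{eq:Psi}
\Psi=h^*+\delta f\circ X,\qquad \Psi(q)\geq\ip qy-h(y)+\delta f(y)\quad\text{for all }y\in\dom h .
\end{equation}
Next, let $\tilde z$ come from the slow solution with $\tilde p(0)=\tilde q$. Adding \eqref{eq:key} to the same inequality with the two solutions exchanged gives
\begin{equation}\label{eq:mono}
\ip{\tilde q-q}{X(\tilde q)-X(q)}\geq m\,\xi(0)^2+\int_0^\infty e^{-s}(\zeta-m\xi)^2\id s .
\end{equation}

\emph{Step 4: the endpoint, and proof of (ii).} At $\mu=\mu_0$ define $\Psi=h^*+\delta f\circ X$. By the continuity in $\delta$ from Step~1, both $\Psi$ and $X$ are locally uniform limits of their counterparts as $\mu\downarrow\mu_0$. Hence $\Psi$ is convex, $\nabla\Psi=X$, and \eqref{eq:Psi} holds. Inequality \eqref{eq:mono} passes to the limit by Fatou's lemma.

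For any $\mu\geq\mu_0$, set $h_\epsilon=\Psi^*$. Then $h_\epsilon^*=\Psi$, and $h_\epsilon$ is $m$-strongly convex because $X$ is $1/m$-Lipschitz. This proves \eqref{eq:reduced} and \eqref{eq:HJ}.

Suppose that $X(q)=X(\tilde q)$. The functions $\xi$ and $\zeta$ in \eqref{eq:mono} are continuous, so $\zeta\equiv m\xi$. In particular $\zeta(0)=0$, that is, $\nabla h^*(q)=\nabla h^*(\tilde q)$. Thus the position $x=X(q)$ determines the velocity $v_\epsilon(x)=\mu(\nabla h^*(q)-x)$.

By \eqref{eq:Psi}, $h_\epsilon\leq h-\delta f$ on $\dom h$. The subdifferential $\partial h_\epsilon=X^{-1}$ is therefore nonempty and locally bounded on $\intr\dom h$, and $v_\epsilon$ is defined there. If $X(q_j)\to x\in\intr\dom h$, then $(q_j)$ is bounded and each of its limit points $q$ satisfies $X(q)=x$. Hence $v_\epsilon$ is continuous at $x$.

Lastly, let $\mu>\mu_0$ and $x=X(q)$. Then $h_\epsilon(x)=\ip qx-\Psi(q)=J(z)$. By \eqref{eq:key}, this is the minimum of $J$ under the constraint $(E\tilde z)(0)=x$. The substitution $\tau=e^{-s}$ gives \eqref{eq:var}.
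\end{proof}

\subsection{Optimality of the threshold}
The constant $L$ depends on the choice of norm, whereas the flow does not. We now identify the best choice. In this subsection $\cX=\R^n$, the function $f\in C^2$ is convex and not affine, and $h\in C^2$ satisfies $\nabla^2h\succeq\sigma_0I$ for some $\sigma_0>0$. Define
\[
\Lambda(f,h)=\sup_{x,z\in\R^n}\lambda_{\max}\big([\nabla^2h(z)]^{-1}\nabla^2f(x)\big)\in(0,\infty].
\]
This number does not change if $f$ is replaced by a shifted and tilted copy $f_{a,b}(x)=f(x+a)-\ip bx$.

\begin{thm}\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\mu\geq2\sqrt{\eta\Lambda(f,h)}$.
\item At every point of phase space, the Jacobian of \eqref{eq:sys} has only real eigenvalues.
\item Assumption (A) holds for some norm and some $L$ with $\mu\geq2\sqrt{\eta L}$.
\item For all $a,b\in\R^n$, the flow \eqref{eq:sys} with objective $f_{a,b}$ has a forward invariant manifold $\{x=\nabla\Psi(p)\}$, where $\Psi\in C^1(\R^n)$ has a locally Lipschitz gradient.
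\end{enumerate}
\end{thm}

The next result shows that giving up the gradient structure does not lower the threshold.

\begin{prop}\label{prop:none}
Let $x^\star$ minimize $f$, and let $p^\star=\nabla h(x^\star)$. Suppose that exactly one eigenvalue of $[\nabla^2h(x^\star)]^{-1}\nabla^2f(x^\star)$, counted with multiplicity, exceeds $\mu^2/(4\eta)$. Then no forward invariant set containing the equilibrium $(x^\star,p^\star)$ coincides near it with a Lipschitz graph over a neighborhood of $x^\star$, or of $p^\star$.

For every $h$, every $L>0$ and every $\mu<2\sqrt{\eta L}$, this situation occurs for some strongly convex quadratic $f$ with $\Lambda(f,h)\leq L$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:iff} and Proposition~\ref{prop:none}]
Both are proved in Appendix~\ref{app:iff}.
\end{proof}

A closed set that attracts all trajectories contains every equilibrium. The requirement in Proposition~\ref{prop:none} that the set contain $(x^\star,p^\star)$ is therefore no restriction on a slow manifold.

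\subsection{Euclidean case}
For equation \eqref{eq:HB}, the reduced flow has a second exact description, as the gradient flow of a convex function. The case $h=\frac12\ip x{Hx}$ of \cite[Theorem~3]{F} reduces to this one in the variable $H^{1/2}x$.

\begin{thm}\label{thm:eucl}
Let $h=\frac12|x|^2$. Let $f:\R^n\to\R$ be convex, with an $L$-Lipschitz gradient and an attained minimum $f_{\min}$. Let $\mu\geq\mu_0=2\sqrt{\eta L}$.
\begin{enumerate}[(i)]
\item We have $v_\epsilon=-\epsilon\eta\nabla f_\epsilon$, where $f_\epsilon$ is convex, has an $L/m$-Lipschitz gradient, and satisfies
\[
f_\epsilon-\tfrac\delta2|\nabla f_\epsilon|^2=f,\qquad f-f_{\min}\leq f_\epsilon-f_{\min}\leq\tfrac1m(f-f_{\min}).
\]
In particular, $f_\epsilon$ and $f$ have the same minimizers.
\item Every solution of \eqref{eq:HB} satisfies $|\dot x(t)-v_\epsilon(x(t))|\leq e^{-\lambda_+t}|\dot x(0)-v_\epsilon(x(0))|$ for $t\geq0$. If $\mu>\mu_0$, then also $\int_0^\infty|\dot x|\id t<\infty$.
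\item Let $u_0(s)=\nabla f(x)$ and $u_{k+1}(s)=\int_s^\infty e^{s-\sigma}\nabla f\big(x+\delta\int_0^\sigma u_k\big)\id\sigma$. For every $r\geq0$,
\begin{equation}\label{eq:explicit}
|v_\epsilon(x)+\epsilon\eta\,u_r(0)|\leq\epsilon\eta\,|\nabla f(x)|\sum_{k>r}c_k\theta^k\leq\eta\,\mu_0^{2r+2}\,|\nabla f(x)|\;\epsilon^{2r+3}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We exchange the roles of the two convex functions, a device familiar from the duality between mirror descent and conditional gradient methods~\cite{Bach}. With $u=-\dot x/(\epsilon\eta)$, equation \eqref{eq:HB} becomes
\begin{equation}\label{eq:swap}
\dot u=\mu\big(\nabla f(x)-u\big),\qquad\dot x=-\epsilon\eta\,u .
\end{equation}
This is \eqref{eq:sys} with $(x,p,h^*,f)$ replaced by $(u,x,f,\frac12|\cdot|^2)$. Assumption (A) holds for it with $\cX=\R^n$, the norm $|\cdot|/\sqrt L$ and the same $L$. Theorem~\ref{thm:main} yields an invariant manifold $u=\nabla f_\epsilon(x)$, where $f_\epsilon$ is convex with an $L/m$-Lipschitz gradient. Identity \eqref{eq:HJ} becomes $f_\epsilon=f+\frac\delta2|\nabla f_\epsilon|^2$.

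This manifold is $\cM_\epsilon$. Indeed, $\frac{\mathrm d}{\mathrm dt}(\dot x+\mu x)=-\eta\nabla f(x)$, so as $t\to-\infty$ the bounds $x=\cO(e^{\mu|t|/2})$ and $\dot x=\cO(e^{\mu|t|/2})$ are equivalent. The characterization in Theorem~\ref{thm:main}(i) then applies.

We have $f_\epsilon\geq f\geq f_{\min}$. A gradient step of length $m/L$ shows that $|\nabla f_\epsilon|^2\leq(2L/m)(f_\epsilon-f_{\min})$. Hence $f-f_{\min}\geq(1-\theta/m)(f_\epsilon-f_{\min})=m(f_\epsilon-f_{\min})$, which proves (i).

The estimate in (ii) is \eqref{eq:attr} for \eqref{eq:swap}. If $\mu>\mu_0$, then $\dot x$ differs by $\cO(e^{-\lambda_+t})$ from the velocity of a gradient trajectory of $f_\epsilon$. That trajectory is bounded, since its distance to a minimizer does not increase. Bounded gradient trajectories of convex functions on $\R^n$ have finite length~\cite{MP,DDDL}, and (ii) follows.

Finally, \eqref{eq:incr} for \eqref{eq:swap} reads $|u_k(0)-u_{k-1}(0)|\leq c_k\theta^k|\nabla f(x)|$. Since $4\theta=\mu_0^2\epsilon^2\leq1$ and $\sum_{k\geq1}c_k4^{-k}=1$, we obtain \eqref{eq:explicit}.
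\end{proof}

\begin{rem}\label{rem:compact}
Suppose, as in~\cite{F}, that $f$ is given only on a compact convex set $\cX$, where its gradient is $L$-Lipschitz. Steps 1 and 2 of the proof of Theorem~\ref{thm:main} use nothing but Lipschitz bounds. They therefore apply to \eqref{eq:swap} with $\nabla f$ replaced by $\nabla f\circ\Pi$, where $\Pi$ is the Euclidean projection onto $\cX$. For every $\mu\geq2\sqrt{\eta L}$, we obtain a $\lambda_-$-Lipschitz graph $\dot x=v_\epsilon(x)$ over all of $\cX$, and it satisfies \eqref{eq:explicit}. As long as a solution of \eqref{eq:HB} stays in $\cX$, the graph is invariant and attracts at rate $\lambda_+$. So \cite[Theorem~1(i)]{F} holds with $\mu_0=2\sqrt{\eta L}$, endpoint included.
\end{rem}

\subsection{Asymptotic series}
The terms of \eqref{eq:conv} depend on $\epsilon$ and are not local. For smoother data, the manifold also has a local power series expansion. Let
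\[
N(x,y)=-\eta\,[\nabla^2h(x+y)]^{-1}\nabla f(x).
\]
Define $g_1(x)=N(x,0)$ and, for $k\geq1$,
\begin{equation}\label{eq:gk}
g_{2k+1}=-\!\!\sum_{i+j=k-1}\!\!\nabla g_{2i+1}\,g_{2j+1}+\frac1{k!}\frac{\partial^k}{\partial\kappa^k}N\Big(x,\sum_{j<k}\kappa^{j+1}g_{2j+1}\Big)\Big|_{\kappa=0}.
\end{equation}
The last term vanishes for quadratic $h$, and we recover the recursion in \eqref{eq:Fseries}.

\begin{thm}\label{thm:series}
Assume (A), and let $U\subseteq\intr\dom h$ be open. Let $r\geq0$, $f\in C^{r+1}(U)$ and $h\in C^{r+2}(U)$. Suppose that their derivatives of highest order have a concave modulus of continuity $\omega$, with $\omega(t)\geq t$. Then, as $\epsilon\to0$,
\[
v_\epsilon(x)=\sum_{k=0}^r\epsilon^{2k+1}g_{2k+1}(x)+\cO\big(\epsilon^{2r+1}\omega(\epsilon^2)\big)
\]
locally uniformly on $U$. The same holds in $\intr\cX$ for the graph of Remark~\ref{rem:compact}.
\end{thm}

\begin{proof}
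The proof is given in Appendix~\ref{app:series}.
\end{proof}

\begin{rem}\label{rem:holder}
The remainder is thus always $o(\epsilon^{2r+1})$, and it is $\cO(\epsilon^{2r+3})$ when the highest derivatives are Lipschitz. For $r\geq1$ and $0<\gamma<1$, Appendix~\ref{app:series} exhibits a convex $f\in C^{r+1,\gamma}$ whose remainder has exact order $\epsilon^{2r+1+2\gamma}$. The error term in \eqref{eq:Fseries} therefore needs more than $f\in C^{r+1}$. In contrast, \eqref{eq:explicit} reaches the order $\epsilon^{2r+3}$ for every $r$ with only a Lipschitz gradient.
\end{rem}

\section{Exact reduction -- Non-autonomous case}\label{sec:nonaut}
We return to \eqref{eq:sysT}, with arbitrary continuous $\alpha_t$ and $\beta_t$ on $[t_0,\infty)$. Put $\theta_t=Le^{\beta_t}$. The relation $m-m^2=\theta$ of Section~\ref{sec:aut} is replaced by the Riccati equation
\begin{equation}\label{eq:ric}
\dot m=e^{\alpha_t}\,(m-m^2-\theta_t),\qquad m(t_0)=1 .
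\end{equation}
Let $T_\star$ be the first zero of $m$, with $T_\star=\infty$ if there is none. Let $\cM(t)$ be the set of states reached at time $t$ by the solutions that start from rest, meaning that $x(t_0)=\nabla h^*(p(t_0))$. The union of the sets $\cM(t)\times\{t\}$ is invariant in the extended phase space.

\begin{thm}\label{thm:nonaut}
Assume (A), and let $t_0\leq t<T_\star$.
\begin{enumerate}[(i)]
\item We have $\cM(t)=\{x=\nabla h_t^*(p)\}$ for an $m(t)$-strongly convex function $h_t$. In the coordinates $(x,\dot x)$, it is a graph over a set containing $\intr\dom h$. The motion on these sets is the time-dependent mirror flow $\dot p=-e^{\alpha_t+\beta_t}\nabla f(\nabla h_t^*(p))$.
\item For every solution of \eqref{eq:sysT}, the distance $w(t)=\|x(t)-\nabla h_t^*(p(t))\|$ satisfies
\[
w(t)\leq w(t_0)\exp\Big(-\int_{t_0}^te^{\alpha_\sigma}\Big(1-\frac{\theta_\sigma}{m(\sigma)}\Big)\id\sigma\Big).
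\]
\end{enumerate}
If $\theta_t\leq\frac14$ on $[t_0,t_1]$, then $t_1<T_\star$, and both $m$ and $1-\theta_t/m$ are at least $\frac12$ on $[t_0,t_1]$. If $T_\star$ is finite, then for $h=\frac12x^2$ and $f=\frac L2x^2$ on $\R$ the set $\cM(T_\star)$ is not a graph over $p$.
\end{thm}

\begin{proof}
Using $\int_{t_0}^te^{\alpha}$ as the new time, we may assume that $\alpha\equiv0$ and $t_0=0$. For a $C^1$ curve $\tilde x$ in $\cX$, put $\tilde z=\tilde x+\dot{\tilde x}$ and
\[
J_t(\tilde x)=e^{-t}h(\tilde x(0))+\int_0^te^{\sigma-t}\big[h(\tilde z)-e^{\beta_\sigma}f(\tilde x)\big]\id\sigma .
\]
Let $(x,p)$ be a solution starting from rest, let $z=\nabla h^*(p)$, and put $\xi=\|\tilde x-x\|$ and $\zeta=\|\tilde z-z\|$. Then $\dot\xi\leq\zeta-\xi$ almost everywhere. While $m>0$, equations \eqref{eq:sysT} and \eqref{eq:ric} give
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\big(e^t\ip p{\tilde x-x}\big)&=e^t\big[\ip p{\tilde z-z}-e^{\beta_t}\ip{\nabla f(x)}{\tilde x-x}\big],\\
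\frac{\mathrm d}{\mathrm dt}\big(e^tm\,\xi^2\big)&\leq e^t\big[\zeta^2-\theta_t\xi^2-(\zeta-m\xi)^2\big].
\end{align*}
We apply \eqref{eq:basic} to the integrand of $J_t$ and, using $x(0)=\nabla h^*(p(0))$, to its initial term. Combined with the two relations above, this yields
\begin{equation}\label{eq:keyT}
J_t(\tilde x)-J_t(x)-\ip{p(t)}{\tilde x(t)-x(t)}\geq\frac{m(t)}2\,\xi(t)^2+\frac12\int_0^te^{\sigma-t}(\zeta-m\xi)^2\id\sigma .
\end{equation}

Suppose that $(\tilde x,\tilde p)$ is a second solution starting from rest. Adding \eqref{eq:keyT} to its exchanged version gives $m(t)\xi(t)\leq\|\tilde p(t)-p(t)\|_*$. It also shows that $\xi(t)=0$ implies $\zeta(t)=0$, which is the graph property over $x$. The first of these facts gives $\|\dot{\tilde p}-\dot p\|_*\leq(\theta_t/m)\|\tilde p-p\|_*$, so the map $p(0)\mapsto p(t)$ is bi-Lipschitz on $\R^n$. Its image is closed, and it is open by invariance of domain, so the map is onto. Thus $\cM(t)$ is the graph of a $1/m(t)$-Lipschitz map $X_t$ on $\R^n$.

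By \eqref{eq:keyT}, the supremum $\Psi_t(q)=\sup_{\tilde x}[\ip q{\tilde x(t)}-J_t(\tilde x)]$ is attained by the solution from rest with $p(t)=q$. As in Step~3 of the proof of Theorem~\ref{thm:main}, the function $\Psi_t$ is convex and $\nabla\Psi_t=X_t$. Set $h_t=\Psi_t^*$. Constant curves show that $h_t$ is finite on $\dom h$, so the range of $X_t$ contains $\intr\dom h$. This proves (i). The computation in Step~2 bounds the upper right Dini derivative of $w$ by $-(1-\theta_t/m)w$, which gives (ii).

If $\theta_t\leq\frac14$, the constant $\frac12$ is a subsolution of \eqref{eq:ric}, and so $m\geq\frac12$. In the quadratic example, the solutions from rest satisfy $p=m(t)x$ and $\dot x=(m-1)x$. Hence $\cM(T_\star)=\{p=0\}$.
\end{proof}

\begin{rem}
The Nesterov flow corresponds to $e^{\alpha_t}=(\rho-1)/t$ and $e^{\beta_t}=t^2/(\rho-1)^2$, with $t_0>0$. Theorem~\ref{thm:nonaut} applies on $[t_0,t_1]$, in every geometry, as soon as
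\[
\rho\geq1+2\sqrt L\,t_1,\qquad\text{and then}\qquad w(t)\leq(t_0/t)^{(\rho-1)/2}\,w(t_0).
\]
Under (A), this makes the threshold $\rho_0$ of \cite[Theorem~4]{F} explicit. The factor $2$ cannot be lowered. For $h=\frac12x^2$ and $f=\frac L2x^2$, the function $y=t^{\rho/2}x$ solves $\ddot y+\big(L-\frac{\rho(\rho-2)}{4t^2}\big)y=0$. If $1<\rho\leq2c\sqrt L\,t_1$ with $c<1$, the coefficient is at least $(1-c)L$ on $[\sqrt c\,t_1,t_1]$. For large $t_1$, every solution then vanishes in this interval. Any two distinct trajectories therefore meet with different velocities, and no invariant graph over $(x,t)$ exists.
\end{rem}

\section{Examples}\label{sec:ex}
Table~\ref{tab:ex} lists three problems, all with $\eta=1$. The first two objectives were studied numerically in~\cite{F}. The third shows what is gained by allowing general norms.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
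\caption{The three examples and their thresholds $\mu_0=2\sqrt L$.}\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|}\hline
Example & $f$ & $h$ & $\cX$ & $\mu_0$\\\hline
1 & $\frac12(x_1^2+5x_2^2)$ & $\frac12|x|^2$ & $\R^2$ & $2\sqrt5$\\\hline
2 & $\frac14(x_1^4+50x_2^4)$ & $\frac12|x|^2$ & $3x_1^2\leq1,\ 150x_2^2\leq1$ & $2$\\\hline
3 & see \eqref{eq:ex3} & $\sum_ix_i\log x_i$ & simplex & $2$\\\hline
\end{tabular}
\end{table}

\subsection{Euclidean case}
In Example 1, let $(\ell_1,\ell_2)=(1,5)$ and $m_i=\frac12\big(1+\sqrt{1-4\epsilon^2\ell_i}\big)$. For $\mu\geq2\sqrt5$ we have $h_\epsilon=\frac12\sum m_ix_i^2$ and $f_\epsilon=\frac12\sum(\ell_i/m_i)x_i^2$. For $2\leq\mu<2\sqrt5$, Proposition~\ref{prop:none} excludes every Lipschitz slow manifold that is a graph over $x$. The best value of $\mu_0$ for this function is therefore $2\sqrt5$.

In Example 2, the gradient is $1$-Lipschitz on $\cX$, and we use Remark~\ref{rem:compact}. The damping $\mu=2$ chosen in~\cite{F} is exactly the endpoint for this domain. The first component of $g_{2k+1}$ is $-b_kx_1^{2k+3}$, where $b_0=1$ and
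\[
b_k=\sum_{i+j=k-1}(2i+3)\,b_ib_j\geq(2k+1)\,b_{k-1}.
\]
So the series \eqref{eq:Fseries} diverges as $r\to\infty$, for every $\epsilon>0$ and every point with $x_1\neq0$. The approximations in \eqref{eq:explicit} converge uniformly on $\cX$ for all $\mu\geq2$.

\subsection{Non-Euclidean case}
Let $d=n+1\geq2$ be a power of two. Let $\cX$ be the probability simplex in $\R^d$, regarded as a subset of its $n$-dimensional affine hull. Let $\mathbf 1,a_1,\dots,a_n\in\{\pm1\}^d$ be the mutually orthogonal rows of a Hadamard matrix. With $R=2\log d$, define
\begin{equation}\label{eq:ex3}
f(x)=R^{-2}\log\Big(1+\sum_{j=1}^ne^{R(\ip{a_j}x-1/2)}\Big).
\end{equation}
The form $\ip v{\nabla^2f(x)v}$ is the variance of a random variable with values $0,\ip{a_1}v,\dots,\ip{a_n}v$. The probabilities are proportional to the terms inside the logarithm. The form thus lies between $0$ and $\|v\|_1^2$. By Pinsker's inequality, the entropy $h$ is $1$-strongly convex for $\|\cdot\|_1$. Hence Theorem~\ref{thm:main} applies for all $\mu\geq2$, in every dimension.

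No inner product norm gives a comparable result. Suppose that (A) holds with constant $L_Q$ for the norm $\sqrt Q$, where $Q$ is a positive definite quadratic form on $\mathbf 1^\perp$. At $x=(\mathbf 1+a_j/2)/d$, the values $0$ and $\ip{a_j}v$ both have probability at least $\frac13$, so the variance is at least $\ip{a_j}v^2/9$. Taking $v=a_j$ and summing over $j$ gives $L_Q\tr Q\geq nd/9$.

On the other hand, $Q(v)\leq\sum_iv_i^2/x_i$ at all interior points $x$. Letting $x$ tend to $(e_k+e_l)/2$ gives $Q(e_k-e_l)\leq4$. Since $\sum_{k\neq l}Q(e_k-e_l)=2d\tr Q$, we find $\tr Q\leq2n$. Therefore $L_Q\geq d/18$. The condition $\mu\geq2\sqrt{L_Q}$ thus demands a damping of order at least $\sqrt n$, although $\mu=2$ is enough.

\section{Conclusions}\label{sec:conc}
For $\mu\geq2\sqrt{\eta L}$, an accelerated gradient flow in any strongly convex Bregman geometry relaxes at rate $\lambda_+$ onto an invariant manifold. On this manifold it performs exact mirror descent on the original objective. The effect of inertia is contained in the single function $h_\epsilon$, which can be computed from a convergent expansion. The threshold cannot be lowered, and for smooth convex problems it coincides with the absence of complex eigenvalues in the Jacobian. With time-dependent coefficients, one scalar Riccati equation gives the exact worst-case time for which the same description holds.

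Some questions are not settled here. The threshold is exact for the family of shifts and tilts of a given $f$, but a single $f$ whose curvature peaks far from its minimizer may have a slow manifold at lower damping. At the endpoint $\mu=\mu_0$ we have proved attraction to the manifold, but not the existence of an asymptotic phase. Finally, we have not considered discrete accelerated mirror descent, for which it is natural to look for a discrete version of \eqref{eq:var}.

\appendix
\section{Proof of Theorem~\ref{thm:iff} and Proposition~\ref{prop:none}}\label{app:iff}
Here $\nabla h$ is a $C^1$ diffeomorphism of $\R^n$, so the flow $\varphi_t$ of \eqref{eq:sys} is $C^1$. With $H=\nabla^2h(\nabla h^*(p))$ and $F=\nabla^2f(x)$, the Jacobian at $(x,p)$ is
\[
A=\mu\begin{pmatrix}-I&H^{-1}\\-\delta F&0\end{pmatrix}.
\]
A linear change of $x$, together with the dual change of $p$, makes $H=I$ and $F=\operatorname{diag}(\ell_i)$, where the $\ell_i$ are the eigenvalues of $H^{-1}F$. In these coordinates, the $i$th components of both $x$ and $p$ in the linear system with matrix $A$ satisfy
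\begin{equation}\label{eq:mode}
\ddot y+\mu\dot y+\eta\ell_iy=0 .
\end{equation}

\begin{lem}\label{lem:plane}
Suppose that a forward invariant set contains an equilibrium and coincides near it with a Lipschitz graph over an open subset of the $x$-space, or of the $p$-space. Let $A$ be the Jacobian at the equilibrium. Then some limit $\mathcal T$ of tangent planes of the graph has the following property: for every $t\geq0$, the $n$-plane $e^{tA}\mathcal T$ projects isomorphically onto the base space of the graph.
\end{lem}

\begin{proof}
By Rademacher's theorem, there are points $\chi_j$ on the graph that tend to the equilibrium and have tangent planes $\mathcal T_j$. After passing to a subsequence, $\mathcal T_j\to\mathcal T$. All secants of the graph lie in a fixed closed cone, which meets the kernel of the projection only at $0$. Fix $t\geq0$. For large $j$, the map $\varphi_t$ sends a neighborhood of $\chi_j$ in the graph into the graph. Hence $D\varphi_t(\chi_j)\mathcal T_j$ lies in the cone, and so does its limit $e^{tA}\mathcal T$.
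\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Write $\Lambda=\Lambda(f,h)$. By \eqref{eq:mode}, the spectrum of $A$ is real exactly when $4\eta\ell_i\leq\mu^2$ for all $i$. So (i) and (ii) are equivalent.

Assume (i), and define
\[
\|v\|=\max\Big\{\sqrt{\sigma_0}\,|v|,\ \sup_x\sqrt{\ip v{\nabla^2f(x)v}/\Lambda}\Big\}.
\]
Since $f$ is convex, this is a supremum of seminorms. It satisfies $\sigma_0|v|^2\leq\|v\|^2\leq\ip v{\nabla^2h(z)v}$ for all $z$. Hence it is a norm, and $h$ is $1$-strongly convex with respect to it. The Cauchy--Schwarz inequality for the form $\nabla^2f(x)$ gives $\ip u{\nabla^2f(x)v}\leq\Lambda\|u\|\|v\|$. So (A) holds with $L=\Lambda$, which proves (iii).

If (iii) holds for $f$, it holds for every $f_{a,b}$, and Theorem~\ref{thm:main} gives (iv).

It remains to show that (iv) fails when (i) fails. Choose $x_0$ and $z_0$ such that, with $H=\nabla^2h(z_0)$ and $F=\nabla^2f(x_0)$, the matrix $H^{-1}F$ has an eigenvalue $\ell$ with $4\delta\ell>1$. Take $a=x_0-z_0$ and $b=\nabla f(x_0)$. Then $\hat f=f_{a,b}$ attains its minimum at $z_0$, where its Hessian is $F$. Suppose that $X=\nabla\Psi$ is as in (iv).

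We first show that the equilibrium $(z_0,\nabla h(z_0))$ lies on the graph of $X$. Wherever $X$ is differentiable, $DX$ is symmetric, and invariance gives $X-\nabla h^*=\delta\,DX\,\nabla\hat f(X)$. The locally Lipschitz function $\Psi-h^*-\delta\hat f\circ X$ thus has zero gradient almost everywhere, and so it is constant. Now $\hat f$ is bounded below, and $h^*(p)-\ip{z_0}p\to\infty$ as $|p|\to\infty$. Hence $\Psi(p)-\ip{z_0}p$ has a minimizer $q$, and $X(q)=z_0$. The locally Lipschitz field $-\epsilon\eta\nabla\hat f\circ X$ vanishes at $q$, so the solution through $(z_0,q)$ is constant. This forces $q=\nabla h(z_0)$.

By Lemma~\ref{lem:plane}, the plane $e^{tA}\mathcal T$ is the graph over $p$ of a matrix $S(t)$ for all $t\geq0$, and $S(0)$ is symmetric. The matrix solves
\[
\dot S=\mu\,(H^{-1}-S+\delta SFS),
\]
so it remains symmetric. Choose $e$ with $Fe=\ell He$ and $\ip e{He}=1$. Put $u=He$ and $y=\ip u{Su}$. By the Cauchy--Schwarz inequality,
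\[
\ip{Su}{FSu}\geq\frac{\ip e{FSu}^2}{\ip e{Fe}}=\ell y^2 .
\]
Hence $\dot y\geq\mu(1-y+\delta\ell y^2)$. Since $4\delta\ell>1$, the right-hand side is at least $c(1+y^2)$ for some $c>0$. So $y$ blows up in finite time, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Suppose that such a set exists, and let $\mathcal T$ be the plane from Lemma~\ref{lem:plane}. Transport a basis of $\mathcal T$ by $e^{tA}$ and project it to the base. This gives an $n\times n$ matrix $P(t)$ that is invertible for all $t\geq0$. In the coordinates above, the entries of its $i$th row solve \eqref{eq:mode}. Exactly one of these equations is oscillatory, with frequency $\Omega>0$, say. Expanding along that row gives
\[
\det P(t)=e^{-\mu t/2}\big(P_1(t)\cos\Omega t+P_2(t)\sin\Omega t\big),
\]
where $P_1$ and $P_2$ are real linear combinations of functions $t^ke^{ct}$ with real $c$. The function $P_1$ is either identically zero or eventually of one sign. Evaluating at $t=k\pi/\Omega$ for large integers $k$, we see that $\det P$ has a zero. This is a contradiction.

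For the second assertion, fix $a\neq0$ and $L'$ with $\mu^2/(4\eta)<L'<L$. Let $M=\sup_z\ip a{[\nabla^2h(z)]^{-1}a}$, which is finite. Choose $x^\star$ so that $(L'/M)\ip a{[\nabla^2h(x^\star)]^{-1}a}>\mu^2/(4\eta)$, and let
\[
f(x)=\frac{L'}{2M}\ip a{x-x^\star}^2+\frac c2|x-x^\star|^2 .
\]
For small $c>0$ we have $\Lambda(f,h)\leq L'+c/\sigma_0\leq L$, and exactly one eigenvalue at $x^\star$ exceeds $\mu^2/(4\eta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:series}}\label{app:series}
Put $\kappa=\epsilon^2$. Let $x_0$ range over a compact subset of $U$, and fix a compact neighborhood $\mathcal K\subset U$ of that subset. Constants below are independent of $x_0$ and of small $\epsilon$.

At $s=0$, estimate \eqref{eq:growth} gives $\|x-z\|\leq\frac\nu{mL}\|\nabla f(z)\|_*$ at every point of $\cM_\epsilon$. Since $\|\nabla f(z)\|_*\leq\|\nabla f(x)\|_*+L\|x-z\|$, it follows that
\[
\|x-z\|\leq\frac\nu{(m-\nu)L}\,\|\nabla f(x)\|_* .
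\]
As $\nu=\cO(\kappa)$, the scaled velocity $G=\dot x/\epsilon=(z-x)/\kappa$ is bounded while $x\in\mathcal K$. For the graph of Remark~\ref{rem:compact}, the same bound follows from \eqref{eq:explicit} with $r=0$.

Follow the solution on the manifold backward from $x_0$. In the time $s=-\mu t$, equation \eqref{eq:EL} reads
\begin{equation}\label{eq:G}
x'=-\kappa G,\qquad G-G'=N(x,\kappa G).
\end{equation}
For $0\leq s\leq1/\epsilon$, both $x$ and $z$ therefore stay in $\mathcal K$, and $|x(s)-x_0|\leq C\kappa s$.

The map $N$ is $C^r$, and its derivatives of order $r$ locally have modulus $C\omega$. By induction in \eqref{eq:gk}, the map $g_{2k+1}$ is $C^{r-k}$ for $k\leq r$, and its highest derivatives locally have modulus $C\omega$. Let $Y=\sum_{k<r}\kappa^kg_{2k+1}$, which is a $C^1$ map, with $Y=0$ if $r=0$. Taylor's formula in $\kappa$ and the recursion \eqref{eq:gk} give
\begin{equation}\label{eq:resid}
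N(x,\kappa Y)-Y-\kappa\,\nabla Y\,Y=\kappa^rg_{2r+1}(x)+\cO(\kappa^r\omega(\kappa))\qquad\text{on }\mathcal K .
\end{equation}

Define $e(s)=G(s)-Y(x(s))-\kappa^rg_{2r+1}(x_0)$. By \eqref{eq:G},
\[
e-e'=N(x,\kappa G)-Y-\kappa\,\nabla Y\,G-\kappa^rg_{2r+1}(x_0).
\]
Replacing $G$ by $Y$ on the right causes an error of at most $C\kappa(|e|+\kappa^r)$ if $r\geq1$, and of at most $C\omega(\kappa)$ if $r=0$. Concavity of $\omega$ gives $|g_{2r+1}(x(s))-g_{2r+1}(x_0)|\leq C(1+s)\omega(\kappa)$. Together with \eqref{eq:resid}, these bounds show that, for small $\epsilon$,
\[
|e-e'|\leq\tfrac12|e|+C(1+s)\,\kappa^r\omega(\kappa),\qquad0\leq s\leq1/\epsilon .
\]
Hence $(e^{-s/2}|e(s)|)'\geq-C(1+s)e^{-s/2}\kappa^r\omega(\kappa)$ almost everywhere. Integrating, and using the boundedness of $e(1/\epsilon)$, we obtain
\[
|e(0)|\leq C\exp\big(-1/(2\epsilon)\big)+C\kappa^r\omega(\kappa).
\]
The first term is absorbed by the second because $\omega(\kappa)\geq\kappa$. Since $v_\epsilon(x_0)=\epsilon G(0)$, the theorem follows. \qed

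\medskip
We finish with the example announced in Remark~\ref{rem:holder}. Let $n=1$, $\eta=1$ and $h=\frac12x^2$. Choose a convex $f\in C^{r+1,\gamma}(\R)$ with a Lipschitz derivative and a unique minimizer, such that $f'(x)=1+\max(x,0)^{r+\gamma}$ near $x_0=0$. Then $g_1(0)=-1$. For $1\leq k\leq r$ we have $g_{2k+1}(0)=0$, because these continuous functions vanish just to the left of $0$.

By the theorem with $r=0$, we have $G=-1+o(1)$ uniformly on $[0,1/\epsilon]$. Hence $x(s)=\kappa s\,(1+o(1))$ on this interval. Integrating \eqref{eq:G} gives
\[
G(0)+1=-\int_0^{1/\epsilon}e^{-s}x(s)^{r+\gamma}\id s+\cO(e^{-1/\epsilon})\sim-\Gamma(r+\gamma+1)\,\kappa^{r+\gamma}.
\]
The remainder at $x_0=0$ therefore has exact order $\epsilon^{2r+1+2\gamma}$.

\begin{thebibliography}{99}
\bibitem{ASZ} M.-C. Arnaud, X. Su, and M. Zavidovique, \emph{Integrability for conformally symplectic systems}, arXiv:2609.06039, 2026.
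\bibitem{Bach} F. Bach, \emph{Duality between subgradient and conditional gradient methods}, SIAM J. Optim., 25 (2015), pp.~115--129.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{CS} M. D. Cattaneo and B. Shigida, \emph{Modified loss of momentum gradient descent: Fine-grained analysis}, arXiv:2509.08483, 2025.
\bibitem{CKZ} V. Chepyzhov, A. Kostianko, and S. Zelik, \emph{Inertial manifolds for the hyperbolic relaxation of semilinear parabolic equations}, arXiv:1701.06533, 2017.
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal., 25 (2015), pp.~1211--1239.
\bibitem{F} M. Farazmand, \emph{Multiscale analysis of accelerated gradient methods}, SIAM J. Optim., 30 (2020). Statement numbers refer to arXiv:1807.11354.
\bibitem{Fen} N. Fenichel, \emph{Geometric singular perturbation theory for ordinary differential equations}, J. Differential Equations, 31 (1979), pp.~53--98.
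\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{KS} N. B. Kovachki and A. M. Stuart, \emph{Continuous time analysis of momentum methods}, J. Mach. Learn. Res., 22 (2021); arXiv:1906.04285.
\bibitem{KBB} W. Krichene, A. Bayen, and P. L. Bartlett, \emph{Accelerated mirror descent in continuous and discrete time}, in Advances in Neural Information Processing Systems 28, 2015.
\bibitem{MP} P. Manselli and C. Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata, 38 (1991), pp.~211--227.
\bibitem{MS} S. Mar\`o and A. Sorrentino, \emph{Aubry--Mather theory for conformally symplectic systems}, Comm. Math. Phys., 354 (2017); arXiv:1607.02943.
\bibitem{Mora} X. Mora, \emph{Finite-dimensional attracting invariant manifolds for damped semilinear wave equations}, in Contributions to Nonlinear Partial Differential Equations II, Pitman Res. Notes Math. Ser. 155, 1987.
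\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nesterov} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp.~372--376.
\bibitem{NS} K. Nipp and D. Stoffer, \emph{Invariant Manifolds in Discrete and Continuous Dynamical Systems}, European Mathematical Society, 2013.
\bibitem{Polyak} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys., 4 (1964), pp.~1--17.
\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights}, J. Mach. Learn. Res., 17 (2016).
\bibitem{WWJ} A. Wibisono, A. C. Wilson, and M. I. Jordan, \emph{A variational perspective on accelerated methods in optimization}, Proc. Natl. Acad. Sci. USA, 113 (2016), pp.~E7351--E7358.
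\end{thebibliography}

\end{document}
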